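# Regression Follows Curvature, Classification Follows Slope: The Features of Minimum-Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning the labels of a regression problem changes the features that a two-layer ReLU network learns. Stewart, Bach, Berthet and Vert (2023) bounded from above the support of some solution of two simplified minimum-norm problems in one dimension. We study all solutions of the original problems, and prove that classification must use many features.

For a one-dimensional teacher network $\varphi$, regression uses a bounded number of neurons, distributed according to $|\varphi''|$. Classification with $k$ bins distributes its neurons according to $|\varphi'|$, and needs at least $(\frac12-o(1))k\int|\varphi'|$ of them. The constant $\frac12$ is sharp among asymptotically optimal networks.

In every dimension, for dense data with a margin around the bin boundaries, classification needs $k/\operatorname{polylog}k$ neurons and places neurons along the level sets of the teacher. For convex teachers we find the exact limiting distribution of these neurons.

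## 1 INTRODUCTION

A real-valued target can be learned with the square loss, or it can be cut into bins and learned with the cross-entropy loss. The second method often works better. Stewart et al. (2023) proposed an explanation based on implicit bias: regression selects a few features that are hard to find, while classification selects many features spread over the domain.

Their main theorem concerns one-dimensional data and a simplified norm. It shows that some regression solution has kinks only at the end points and where the data change slope. It also shows that some classification solution has kinks only at the end points and next to changes of label.

Both statements are upper bounds, so they leave open whether classification really uses more features. Expressivity does not settle this, since the teacher's own features and a constant already separate the bins. The authors also ask for a theorem about the original norm, and for one in higher dimensions. We address all three questions.

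### 1.1 Contributions

- For arbitrary one-dimensional labels and the original norm, we bound the width of every regression solution from above and that of every classification solution from below (Theorem 5.1).
- For data from a one-dimensional teacher, we find the limiting distribution of the features of all solutions of both problems. We also find the limiting output weights of the classifier, and the sharp constant in its width (Theorem 5.2).
- In any dimension, we show that the classifier's features cover the level sets of the teacher. For convex or concave teachers, all other features carry a vanishing fraction of the norm (Theorem 6.1).

The classification results are the main contribution. Section 4 compares them with earlier work.

### 1.2 Limitations

We analyze the minimum-norm problems, and prove nothing about gradient descent or test error. We give no upper bound on the width of exact classification minimizers, so the constant $\frac12$ may not be sharp for them. In higher dimensions we assume a margin around the bin boundaries. For teachers that are neither convex nor concave, the result there is one-sided and loses logarithmic factors.

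### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\omega(c)=\sqrt{1+c^2}$. The $e_l$ are the canonical basis vectors, $\delta_a$ is a Dirac mass, and vector norms are Euclidean. The inputs lie in the closed unit ball $B\subset\mathbb R^d$. An affine function $a(x)=w^Tx+a_0$ is identified with $(w,a_0)\in\mathbb R^{d+1}$. Implied constants may depend on fixed objects, such as the teacher or a test function, but not on the sample size, the number of bins or the margin.

## 2 BINNING A REGRESSION PROBLEM

Let $(x_i,y_i)_{i\in[n]}$ be data in $B\times[0,1]$. For $k$ bins, put $h=1/(k-1)$. The bins have midpoints $\lambda_l=(l-1)h$ and are separated by the thresholds $t_l=(l-\frac12)h$, $l\in[k-1]$. The class $\tilde y_i\in[k]$ is the index of the midpoint nearest to $y_i$, with ties broken to the left.

A *teacher* is a fixed two-layer ReLU network $\varphi$ with $m$ neurons, normalized so that $\varphi(B)=[0,1]$. It generates the labels $y_i=\varphi(x_i)$.

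## 3 NEURAL NETWORKS

A scalar or $\mathbb R^k$-valued measure $\nu$ on the unit sphere $S^d\subset\mathbb R^{d+1}$ defines the network
$$F_\nu(x)=\int a(x)_+\,d\nu(a).$$
Write $d\nu=b\,d|\nu|$, where $|\nu|$ is the total variation measure and $\|b(a)\|=1$. The *norm* $\|\nu\|$ is the total mass of $|\nu|$. The *width* $N(\nu)$ is the cardinality of its support, possibly infinite. The function $F_\nu$ is $\|\nu\|$-Lipschitz.

Let $\mathbb P=S^d/\{\pm1\}$. The class $[a]\in\mathbb P$ of a nonzero affine function records its critical hyperplane $\{a=0\}$. The *feature distribution* $\bar\nu$ is the image of $|\nu|$ in $\mathbb P$.

When $d=1$, we identify $[a]$ with $c=-a_0/w\in\mathbb R\cup\{\infty\}$, and call the points of $\operatorname{supp}\bar\nu$ *kinks*. Then $|w|=1/\omega(c)$, and the neuron $v(x-c)_+$ has norm $\omega(c)\|v\|$.

## 4 IMPLICIT BIAS

Following Boursier et al. (2022) and Chizat and Bach (2020), Stewart et al. describe the two implicit biases by the problems below. Both infima are attained, by weak compactness. Their theorem concerns the simplified problems in which the kinks lie in $[-1,1]$ and $\omega$ is replaced by $1$.

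### 4.1 Regression

$$\inf_\nu\|\nu\|\quad\text{subject to}\quad F_\nu(x_i)=y_i\quad\forall i\in[n].\tag{R}$$

One-dimensional interpolation without the weight $\omega$ was studied by Savarese et al. (2019) and Debarre et al. (2022), and for vector outputs by Nakhleh et al. (2024). Boursier and Flammarion (2023) identified the weight $\omega$. They proved uniqueness, and sparsity under a condition on the data, when a free affine term is added. Our regression results are close in spirit to theirs, and supply the comparison for (R), which has no free term.

### 4.2 Classification

$$\inf_\nu\|\nu\|\quad\text{subject to}\quad (e_{\tilde y_i}-e_l)^TF_\nu(x_i)\ge1\quad\forall i\in[n],\ l\ne\tilde y_i.\tag{C}$$

A feasible $\nu$ is *$\Lambda$-optimal* if its norm is at most $\Lambda$ times the infimum. A sequence is *asymptotically optimal* if it is $(1+o(1))$-optimal. If the constraints hold with $\gamma$ in place of $1$, we say that the network has margin $\gamma$.

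For two classes in one dimension, Safran et al. (2022) bound the number of linear regions of stationary points, and Boursier and Flammarion (2023) prove sparsity of minimizers. Drabik et al. (2026) solve this case under a mild condition on the data: the minimizing function is unique and has one kink in each interior run of equal labels.

With two classes, the changes of sign force kinks in every classifier. With $k$ bins they do not. The network
$$Q_l=\frac1h\sum_{i<l}(\varphi-t_i),\qquad l\in[k],\tag{1}$$
has width at most $m+1$ and norm $O(k^{5/2})$. A multiple of it is feasible whenever no label equals a threshold. A width bound that grows with $k$ must therefore come from optimality.

The norm in (C) rewards outputs for sharing neurons (Shenouda et al., 2024), and our results determine how far this sharing can go. We know of no earlier width lower bound of this kind, and no limiting feature distribution, for the multi-class problem.

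## 5 OPTIMAL SUPPORTS

Let $d=1$ and $-1=x_1<\dots<x_n=1$.

**Regression Support.** As in Stewart et al., $R_{reg}$ consists of $x_1$, $x_n$, and the points where the piecewise linear interpolant of the data changes slope.

**Classification Support.** A *switch* is an interval between consecutive data points of different classes. The $j$-th switch is $G_j=[\xi_j^-,\xi_j^+]$. It has midpoint $\xi_j$, length $\varepsilon_j$, and classes $l_j^-,l_j^+$ at its ends. The $r$ switches divide the data into $r+1$ *runs*. On $[-1,1]$, the piecewise linear interpolant of the one-hot labels is
$$p(x)=e_{\tilde y_1}+\sum_{j=1}^r\frac{e_{l_j^+}-e_{l_j^-}}{\varepsilon_j}\Big[(x-\xi_j^-)_+-(x-\xi_j^+)_+\Big].\tag{2}$$
We set $p=0$ outside $[-1,1]$.

**Theorem 5.1.** *For one-dimensional data with arbitrary labels:*

1. *Suppose that $x_{i+1}-x_i\le\frac12$ for all $i$. Then every minimizer of (R) has width at most $4|R_{reg}|+1$. Each of its kinks in $[-1,1]$ belongs to $R_{reg}$, or lies between two consecutive data points that both belong to $R_{reg}$.*
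2. *Suppose that $r\ge1$. Let $\bar\varepsilon$ be the harmonic mean and $\Delta$ a median of the switch lengths. Then every $\Lambda$-optimal $\nu$ for (C) satisfies*
$$N(\nu)+1\ \ge\ 2^{-18}\,\Lambda^{-2}\,(\bar\varepsilon/\Delta)^2\,r .$$

**Remark:** The second bound, with $\Lambda=1$, also holds for minimizers of the simplified problem. The support found by Stewart et al. has at most $4r+4$ points. For evenly spaced data its size is thus optimal up to a universal constant.

For teacher data we can be much more precise. Call a sequence of designs *regular* if
$$\max_i\big|n\rho(x_i)(x_{i+1}-x_i)-1\big|\to0$$
for a continuous positive density $\rho$ on $[-1,1]$. Evenly spaced points are regular, with $\rho=\frac12$.

**Theorem 5.2.** *Let a teacher $\varphi$ label a regular design, with $k\to\infty$ and $n/k\to\infty$.*

1. *Minimizers of (R) eventually have width at most $8m+9$. Against continuous functions with compact support in $(-1,1)$,*
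$$\bar\nu\ \longrightarrow\ \omega\,|\varphi''| .$$
2. *Every asymptotically optimal sequence for (C), and in particular every sequence of minimizers, satisfies*
$$\frac{\bar\nu}{2nk}\ \longrightarrow\ \pi:=\omega(c)\,\rho(c)\,|\varphi'(c)|\,\mathbf 1_{[-1,1]}(c)\,dc\quad\text{weakly on }\mathbb P,\tag{3}$$
$$\int\|b+p(c)\|\,d|\nu|=o(nk).\tag{4}$$
*Moreover, each interval $J\subset[-1,1]$ contains at least $\frac k2\big(\int_J|\varphi'|-o(1)\big)$ kinks.*
3. *If $n/k^{3/2}\to\infty$, some asymptotically optimal sequence for (C) has width $\frac k2\big(\int_{-1}^1|\varphi'|+o(1)\big)$.*

**Remark:** The two limits are mutually singular. Equation (4) says that a typical neuron of the classifier lowers the logit of the bin in which its kink lies, and leaves the other logits almost unchanged.

### 5.1 An Outline for the Proofs

1. Lemma 5.3 shows that a narrow classifier has a large norm. Comparison with (2) gives the lower bound of Theorem 5.1.
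2. Lemma 5.4 uses $-p$ as an approximate dual certificate, and bounds the mass of $\bar\nu$ locally from below.
3. Lemma 5.5 builds a classifier whose norm matches this bound. No mass is left for other features, which gives (3) and (4).
4. A second certificate shows that almost every switch has a kink near it. This gives the constant $\frac12$.

### 5.2 Two Inequalities on a Line

We state the next two lemmas in any dimension. Fix $z\in\mathbb R^d$ and a unit vector $u$, and let $f(s)=F_\nu(z+su)$. A neuron with $\alpha=w^Tu\ne0$ has its kink on this line at $c=-a(z)/\alpha$. The measure $df'$ is the image of $|\alpha|\,d\nu$ under $a\mapsto c$. Given finitely many labelled points on the line, we define the switches and $p$ as above.

**Lemma 5.3.** *Suppose that $f$ has margin $1$, and that $r'\ge1$ switches have length at most $\Delta$. Then*
$$N(\nu)+1\ \ge\ \min\Big\{\frac{r'}4,\ \frac{r'^3}{512\,\Delta^2\|\nu\|^2}\Big\}.$$

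*Proof.* See Appendix A. Where $f$ is affine, successive classes have increasing slopes. Either these slopes keep growing, or many logits must bend together. ∎

**Lemma 5.4.** *Suppose that $f$ has margin $\gamma>0$. Let $I$ be an open interval of length at most $2$ inside the convex hull of the points, such that each set $I\cap\{p_l>0\}$ has measure at most $\kappa$. Let $0\le\eta\in C_c^1(I)$, and suppose that every switch meeting $\operatorname{supp}\eta$ lies in $I$. Then*
$$\int\eta(c)\,|\alpha|\,\big(-p(c)^Tb\big)\,d|\nu|\ \ge\ \gamma\sum_j\frac{2\eta(\xi_j)}{\varepsilon_j}-3\|\eta'\|_\infty\sqrt\kappa\,\|\nu\|.$$

*Proof.* The left side is $-\int\eta\,p^Tdf'=\int((\eta p)')^Tf'\,ds$. Since $p'$ vanishes off the switches, this equals
$$\sum_j\eta(\xi_j)\int_{G_j}(p')^Tf'+\int q^Tf',\qquad q=\eta'p+\sum_j\mathbf 1_{G_j}\big(\eta-\eta(\xi_j)\big)p'.$$
The margin constraints at the two ends of $G_j$ give
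$$\int_{G_j}(p')^Tf'=\frac{(e_{l_j^+}-e_{l_j^-})^T\big(f(\xi_j^+)-f(\xi_j^-)\big)}{\varepsilon_j}\ge\frac{2\gamma}{\varepsilon_j}.\tag{5}$$

Almost everywhere, $|q_l|\le\frac32\|\eta'\|_\infty\mathbf 1_{I\cap\{p_l>0\}}$. These sets have measure at most $\kappa$ each, and at most $4$ in total. So the vector $(\int|q_l|)_l$ has norm at most $3\|\eta'\|_\infty\sqrt\kappa$. Also $|f_l'|\le\int|b_l|\,d|\nu|$, and the vector of these bounds has norm at most $\|\nu\|$. The Cauchy–Schwarz inequality now bounds $|\int q^Tf'|$ as required. ∎

**Proof of Theorem 5.1:** Part 1 is proved in Appendix B. For part 2, the network (2) is feasible, as Stewart et al. observed. Its norm is at most $1+4r/\bar\varepsilon$. Since $\bar\varepsilon\le2$, we get $\|\nu\|\le7\Lambda r/\bar\varepsilon$. Apply Lemma 5.3 with $r'\ge r/2$, and use $\bar\varepsilon\le2\Delta$ and $8\cdot512\cdot49<2^{18}$.

In the simplified problem, (2) costs at most $1+2\sqrt2\,r/\bar\varepsilon$. A minimizer therefore has norm at most $\sqrt2+4r/\bar\varepsilon\le7r/\bar\varepsilon$, which proves the remark after the theorem. ∎

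### 5.3 The Limiting Distribution

Assume the hypotheses of Theorem 5.2. A *piece* is a maximal open subinterval of $(-1,1)$ on which $\varphi$ is affine and not constant. Let $U$ be the union of the pieces. Regularity and $n/k\to\infty$ give the following facts for large $k$.

- The classes at the ends of a switch differ by exactly one. They are strictly monotone along the runs of a piece.
- An interval $J$ contains $k\int_J|\varphi'|+O(1)$ switches, and $n\rho(\xi_j)\varepsilon_j\to1$ uniformly.
- Within a piece, each set $\{p_l>0\}$ lies in an interval of length $O(1/k)$.

Consequently, for continuous $\chi$,
$$\frac1{2nk}\sum_j\frac{2\,\omega(\xi_j)\chi(\xi_j)}{\varepsilon_j}\longrightarrow\int\chi\,d\pi.\tag{6}$$

**Lemma 5.5.** *For any $E\subset[k]$ there is a network $T$ with the following properties. For $l\notin E$, $T_l=0$. For $l\in E$, $T_l\ge1$ at the data of class $l$ and $T_l\le0$ at all other data. Its norm is at most*
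$$\sum_j\frac{\omega(\xi_j)}{\varepsilon_j}\,\big|E\cap\{l_j^-,l_j^+\}\big|+o(nk),$$
*and its width is at most the number of runs with class in $E$, plus $o(k)$.*

*Proof.* See Appendix C. The convex kinks of (2) are moved to a coarse grid, where many classes share them at negligible cost. ∎

The regression limit holds in any dimension. On $B$, write the teacher as an affine function plus $\sum_iv_i(a_i)_+$. Here $v_i\ne0$, $a_i\in S^d$, and the $[a_i]$ are distinct elements of the set $\mathbb P^\circ$ of hyperplanes that meet the interior of $B$.

**Proposition 1.** *Let $d\ge1$, and suppose that $\sup_{x\in B}\min_i\|x-x_i\|\to0$. Then minimizers of (R) satisfy $\bar\nu\to\sum_i|v_i|\delta_{[a_i]}$ against $C_c(\mathbb P^\circ)$.*

*Proof.* This is a compactness argument, given in Appendix E. ∎

**Proof of Theorem 5.2:** Each teacher kink puts at most two points in $R_{reg}$, so $|R_{reg}|\le2m+2$. Part 1 follows from Theorem 5.1 and Proposition 1.

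For part 2, put $M=2nk$. Lemma 5.5 with $E=[k]$ gives a feasible network, so (6) yields $\limsup\|\nu\|/M\le\pi(U)$. Let $0\le\chi\in C_c^1(U)$. Apply Lemma 5.4 on each piece, with $\eta=\omega\chi$ and $\kappa=O(1/k)$. As $|\alpha|=1/\omega(c)$,
$$\liminf\frac1M\int\chi(c)\big(-p(c)^Tb\big)\,d|\nu|\ge\int\chi\,d\pi.\tag{7}$$
Since $-p^Tb\le1$, every weak limit point of $\bar\nu/M$ dominates $\pi$. Its mass is at most that of $\pi$, so it equals $\pi$. This proves (3).

If also $\chi\le1$, then (3) and (7) give
$$\limsup\frac1M\int(1+p^Tb)\,d|\nu|\le2\int(1-\chi)\,d\pi.$$
The right side can be made arbitrarily small. Now (4) follows from $\|b+p\|^2\le2(1+p^Tb)$ and the Cauchy–Schwarz inequality. The kinks are counted in Appendix D.

For part 3, let $E$ be the set of even classes, and let $f=2T-\mathbf 1_E+Q$, with $Q$ as in (1). Consider a data point of class $y$, and a class $l\ne y$.

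- The margin of $2T-\mathbf 1_E$ against $l$ is at least $1$, unless $y$ and $l$ are both odd. In that case it is $0$.
- The margin of $Q$ against $l$ is nonnegative. It is at least $1$ when $|y-l|\ge2$.

So $f$ is feasible. Each switch has exactly one even class, so $f$ has norm at most $M\pi(U)+o(M)+O(k^{5/2})$ and width at most $r/2+o(k)$. By (3), the optimal value is $(1+o(1))M\pi(U)$. Hence $f$ is asymptotically optimal when $n/k^{3/2}\to\infty$, and part 2 gives the matching lower bound on its width. ∎

## 6 OPTIMAL SUPPORTS IN HIGHER DIMENSIONS

Let $d\ge2$. Let $\mathcal A$ be the finite set of nonconstant affine functions $\psi$ for which
$$P_\psi=\operatorname{int}\{x\in B:\varphi(x)=\psi(x)\}$$
is nonempty. For $t\in\psi(P_\psi)$, the hyperplane $[\psi-t]$ contains a facet of the level set $\{\varphi=t\}$. We define a measure on these hyperplanes by
$$\pi_\psi=\int_{\psi(P_\psi)}\|\psi-t\|\,\delta_{[\psi-t]}\,dt.$$

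Choose $\varepsilon=o(1/k)$ with $\log(1/\varepsilon)=O(\log k)$, and put
$$\mathcal X=\{x\in B:\ |\varphi(x)-t_l|\ge\varepsilon/2\ \text{ for all }l\}.$$
We assume that the training inputs lie in $\mathcal X$, and that every point of $\mathcal X$ is within $\varepsilon/k^2$ of one of them.

**Theorem 6.1.** *Fix a teacher and $\Lambda\ge1$. Let $k\to\infty$, and let $\nu$ be $\Lambda$-optimal for (C).*

1. *For every $\psi\in\mathcal A$ and every open set $O\subset\mathbb P$,*
$$\liminf\frac{\varepsilon}{2k}\,\bar\nu(O)\ge\pi_\psi(O).$$
*Moreover, $N(\nu)=\Omega\big(k/\log^{2d+2}k\big)$.*
2. *If $\varphi$ is convex or concave on $B$, then $N(\nu)=\Omega(k)$. If in addition $\nu$ is asymptotically optimal, then*
$$\frac{\varepsilon}{2k}\,\bar\nu\ \longrightarrow\ \sum_{\psi\in\mathcal A}\pi_\psi\quad\text{weakly on }\mathbb P.$$

The proof is in Appendices F and G. It averages Lemma 5.4 over parallel lines. A neuron tilted away from the level sets crosses many bins, and its contribution is then negligible.

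For example, take $\varphi(x)=(|x_1|+|x_2|)/\sqrt2$ on the unit disc. By Proposition 1, the critical lines of the regression solution inside the disc concentrate on the two coordinate axes. Those of the classifier concentrate on the diagonal lines $\pm x_1\pm x_2=\sqrt2\,t$, $0<t<1$, with density proportional to $\sqrt{1+t^2}$. Binning therefore changes the directions of the features as well as their number.

## 7 CONCLUSION

For the original implicit bias problems, regression concentrates its features where the teacher bends. Binned classification places features along the level sets of the teacher, and their number must grow with the number of bins. This holds although a classifier of fixed width fits the data.

**Practice:** In one dimension, a nearly optimal margin requires about one neuron for every two changes of label. Regions where the target is flat receive a vanishing share of the norm.

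**Theory:** The width of exact multi-class minimizers remains open. So do the limiting distribution for general teachers in higher dimensions and the removal of the margin assumption there.

# Appendix

## A PROOF OF LEMMA 5.3

Write $N=N(\nu)$ and $V=\|\nu\|$. We may assume $r'\ge4(N+1)$. Put
$$q=\Big\lfloor\frac{r'}{4(N+1)}\Big\rfloor\ge\frac{r'}{8(N+1)}.$$
The function $f$ has at most $N$ breakpoints. Its slope jumps $\beta_c\in\mathbb R^k$ satisfy $\sum_c\|\beta_c\|\le V$, and $\|f'\|\le V$.

**Grouping.** Call a switch short if its length is at most $\Delta$. Discard the at most $N$ short switches with a breakpoint in their interior. In each maximal interval where $f$ is affine, form groups of $2q-1$ successive short switches, leaving at most $2q-2$ over. The number $L$ of groups satisfies
$$L\ge\frac{r'}{2q-1}-(N+1)\ge\frac{r'}{4q}.$$
Number the groups from left to right. On the convex hull of group $g$, the derivative $f'$ is a constant vector $s^g$.

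**Within a group.** By (5), the slope of the current class's logit increases at each switch. It increases by at least $2/\Delta$ at a short one. The hull therefore contains points of classes $l_1,\dots,l_{2q}$ with $s^g_{l_{i+1}}-s^g_{l_i}\ge2/\Delta$. In particular, these classes are distinct.

Let $A_g$ be the first $q$ of them and $A'_g$ the last $q$. Let $\mu_g$ and $\mu'_g$ be the averages of $s^g_l$ over these two sets. Then
$$\mu'_g-\mu_g\ge2q/\Delta,\qquad |\mu_g|,\,|\mu'_g|\le V/\sqrt q.\tag{8}$$

**Between groups.** Let $K_g$ be the set of breakpoints in the closed interval between the hulls of groups $g$ and $g+1$. These sets are disjoint. For $l\in A'_g$ and $l'\in A_{g+1}$, we claim that
$$s^{g+1}_{l'}-s^g_l\ge-\sum_{c\in K_g}\big(|\beta_{c,l}|+|\beta_{c,l'}|\big).$$
This is clear if $l=l'$. Otherwise, $f_{l'}-f_l$ is negative at a point of the first hull and positive at a point of the second. Hence $f'_{l'}\ge f'_l$ at some point of differentiability between them. There, $f'_l$ differs from $s^g_l$ by at most $\sum_{K_g}|\beta_{c,l}|$, and $f'_{l'}$ differs from $s^{g+1}_{l'}$ by at most $\sum_{K_g}|\beta_{c,l'}|$. This proves the claim.

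Averaging over $l$ and $l'$ and using the Cauchy–Schwarz inequality gives
$$\mu_{g+1}-\mu'_g\ge-\frac2{\sqrt q}\sum_{c\in K_g}\|\beta_c\|.\tag{9}$$
Summing (8) and (9), we obtain
$$\frac{2V}{\sqrt q}\ge\mu'_L-\mu_1\ge\frac{2qL}\Delta-\frac{2V}{\sqrt q}.$$
Thus $V\ge r'\sqrt q/(8\Delta)$. Squaring and inserting the lower bound on $q$ proves the lemma. ∎

## B THE REGRESSION SUPPORT

Like Stewart et al., we use duality. The optimal value of (R) is a norm of $y\in\mathbb R^n$. A supporting functional at $y$ is a vector $\alpha\in\mathbb R^n$ such that $\alpha^Ty$ is the optimal value and
$$g(a)=\sum_i\alpha_i\,a(x_i)_+$$
satisfies $|g|\le1$ on $S^1$. For feasible $\nu$ we have $\alpha^Ty=\int g\,d\nu$. So every minimizer is supported on $\{|g|=1\}$, for every such $\alpha$.

Put $g^\pm(c)=\sum_i\alpha_i(\pm(x_i-c))_+$. For neurons with a kink in $[-1,1]$, the constraint reads $|g^\pm|\le\omega$. The function $D=g^+-g^-$ is affine. Since $g^-(-1)=g^+(1)=0$, we have $|D|\le\sqrt2$ on $[-1,1]$.

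**Changing the certificate.** Let $x_i\notin R_{reg}$. The second divided difference at $x_{i-1},x_i,x_{i+1}$ annihilates $y$ and all affine functions. Adding a multiple of it to $\alpha$ does not change $\alpha^Ty$, or $D$, or $g(a)$ for neurons without a kink in $(-1,1)$. It adds the same multiple of the hat function at $x_i$ to $g^+$ and $g^-$. We can thus arrange that $g^\pm(x_i)=\pm D(x_i)/2$, and so
$$|g^\pm(x_i)|\le1/\sqrt2\qquad\text{for all }x_i\notin R_{reg}.$$

We check the constraint on each interval between consecutive data points, where $g^\pm$ is affine.

- If both ends are in $R_{reg}$, nothing has changed.
- If neither end is, then $|g^\pm|\le1/\sqrt2<\omega$.
- Suppose that the end $x$ is in $R_{reg}$ and the end $x'$ is not. The tangent to $\omega$ at $x$ has value $(1+xx')/\omega(x)$ at $x'$. This exceeds $1/\sqrt2$, because $1+xx'\ge1+x^2-|x|/2\ge\frac34(1+x^2)$. Hence $|g^\pm|<\omega$ on the interval, except possibly at $x$.

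The new $\alpha$ is therefore optimal, and the kinks lie where claimed.

**Counting.** By strict convexity of $\omega$, each of the four affine functions $g^+,-g^+,g^-,-g^-$ touches $\omega$ at most once on a closed data interval. Such an interval carries at most four neurons, and a single point carries at most two. This gives at most $4|R_{reg}|$ neurons with a kink in $[-1,1]$.

The other neurons form two open arcs of $S^1$, each shorter than a half-circle. On one, $g=0$. On the other, $g$ is linear, so $|g|$ reaches its bound $1$ at most once. ∎

## C PROOF OF LEMMA 5.5

Keep only the coordinates of (2) that lie in $E$. This network has the required values at the data. Switch $j$ contributes those of the following terms whose class is in $E$:
$$\text{concave: }\ -\frac{e_{l_j^-}}{\varepsilon_j}(x-\xi_j^-)_+,\quad-\frac{e_{l_j^+}}{\varepsilon_j}(x-\xi_j^+)_+;\qquad\text{convex: }\ \frac{e_{l_j^+}}{\varepsilon_j}(x-\xi_j^-)_+,\quad\frac{e_{l_j^-}}{\varepsilon_j}(x-\xi_j^+)_+ .$$

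**Concave terms.** Their total norm is the sum in the lemma, up to $O(r)$. An interior run with class in $E$ has two of them, one at each end. Merge these into one neuron at their weighted barycenter. This raises the logit of the run's class inside the run, and changes nothing elsewhere. The norm does not increase, because $\omega$ is convex. One neuron per run remains.

**Convex terms.** Let $\sigma=k^{-1/3}$. Call $j$ good if $[\xi_j-3\sigma,\xi_j+3\sigma]$ lies in a piece. There are $O(k\sigma)$ other switches. We keep their convex terms, at a cost of $O(nk\sigma)$.

For a good $j$, we move the convex terms to the grid $\sigma\mathbb Z$.

- Let $\tau$ be the first grid point with $\tau\ge\xi_j^+$, and put $\theta=(\tau-\xi_j^+)/\sigma$. Replace $(x-\xi_j^+)_+$ by $(1+\theta)(x-\tau)_+-\theta(x-\tau-\sigma)_+$.
- Let $\tau$ be the last grid point with $\tau\le\xi_j^-$, and put $\theta=(\xi_j^--\tau)/\sigma$. Replace $(x-\xi_j^-)_+$ by $(1+\theta)(x-\tau)_+-\theta(x-\tau+\sigma)_+$.

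The first replacement lowers logit $l_j^-$, and only within $(\xi_j^+,\xi_j^++2\sigma)$. The second lowers logit $l_j^+$, and only within $(\xi_j^--2\sigma,\xi_j^-)$. Classes are monotone in a piece, so no logit is lowered at a data point of its own class. The required inequalities are preserved.

A grid point receives $O(k\sigma)$ terms of size $O(n)$. They all come from one piece, so at most two act on any coordinate. Its output weight thus has norm $O(n\sqrt{k\sigma})$. There are $O(1/\sigma)$ grid points.

In total, the convex terms cost $O(nk\sigma+n\sqrt{k/\sigma})=O(nk^{2/3})$ and use $O(k^{2/3})$ neurons. The constant term of (2) adds at most one neuron, of norm $1$. ∎

## D COUNTING THE KINKS IN THEOREM 5.2

Let $f=F_\nu$. For every class $l$,
$$\|f_l'\|_\infty\le\int|b_l|\,d|\nu|\le\int\|b+p\|\,d|\nu|+\bar\nu(\{p_l>0\}).$$
The set $U\cap\{p_l>0\}$ is covered by $O(1)$ intervals of length $O(1/k)$. The measure $\pi$ has no atoms and is carried by the open set $U$. So (3) and (4) give
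$$\max_l\|f_l'\|_\infty=o(nk).\tag{10}$$

Fix a compact interval $J$ inside a piece. Call the intervals $[\xi_j,\xi_{j+1})$ *cells*. Each cell contains one run, and takes its class. A switch with midpoint in $J$ is *bare* if neither adjacent cell contains a kink. We show that there are $o(k)$ bare switches.

Suppose that there is at least one. Let $\tilde p$ interpolate the one-hot labels linearly, using only the end points of the bare switches. Let $[u,v]$ be the convex hull of these points. As in (5), each segment of $\tilde p$ contributes a nonnegative amount to $\int_u^v(\tilde p')^Tf'$, and a bare switch contributes at least $2/\varepsilon_j$. Integration by parts gives
$$\sum_{j\text{ bare}}\frac2{\varepsilon_j}\le2\max_l\|f_l'\|_\infty+\int_{\{u<c<v\}}|\tilde p(c)^Tb|\,d|\nu|.\tag{11}$$

Consider a kink $c\in(u,v)$, in a cell of class $l$. This cell is not adjacent to a bare switch, and cells in the piece have distinct classes. Hence $\tilde p_l=0$. Write $p_l(c)=1-\theta$, where $\theta\le\frac12$. Then
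$$\tilde p(c)^Tp(c)\le\theta\le2\theta(1-\theta)=1-\|p(c)\|^2\le2\big(1-\|p(c)\|\big)\le2\|b+p(c)\|.$$
It follows that $|\tilde p(c)^Tb|\le3\|b+p(c)\|$. By (4) and (10), the right side of (11) is $o(nk)$. As $\varepsilon_j=O(1/n)$, there are $o(k)$ bare switches.

Each cell is adjacent to two switches. So at least $\frac k2(\int_J|\varphi'|-o(1))$ cells within $O(1/k)$ of $J$ contain a kink. For a general interval, exhaust the intersection of its interior with $U$ by finite unions of disjoint compact intervals. ∎

## E PROOF OF PROPOSITION 1

Let $V_\infty$ be the least norm of a network equal to $\varphi$ on $B$. The minimizers $\nu_n$ have norm at most $V_\infty$. Pass to a subsequence on which $\nu_n\to\nu$ and $|\nu_n|\to\mu$ weakly.

The networks are uniformly Lipschitz and the data become dense, so $F_\nu=\varphi$ on $B$. Also $\mu\ge|\nu|$ and $\|\mu\|\le V_\infty\le\|\nu\|$. Hence $\mu=|\nu|$ and $\|\nu\|=V_\infty$. It remains to identify $\bar\nu$ on $\mathbb P^\circ$.

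**The atoms.** Let $u$ be a unit normal to $[a_i]$. By dominated convergence,
$$\lim_{t\downarrow0}\frac{F_\nu(x+tu)+F_\nu(x-tu)-2F_\nu(x)}t=\int\mathbf 1_{\{a(x)=0\}}|w^Tu|\,d\nu(a).$$
Average this over $x\in\{a_i=0\}\cap\operatorname{int}B$. Only $a=\pm a_i$ contribute, so $\nu(\{a_i,-a_i\})=v_i$.

We can therefore write $\nu=\nu^0+\nu^1$ with $|\nu|=|\nu^0|+|\nu^1|$, where $\nu^0$ is carried by the pairs $\{\pm a_i\}$ and has mass $v_i$ and total variation $|v_i|$ on each. Then $\nu^1$ represents an affine function $A$ on $B$, and it does so with least norm. We show that $\nu^1$ has no mass on $\mathbb P^\circ$. We may assume $A\ne0$.

**The affine part.** Choose a unit vector $u$ such that $\nabla A\in\mathbb Ru$. The vectors $a^1=(u,1)/\sqrt2$ and $a^2=(-u,1)/\sqrt2$ are orthonormal, and as affine functions they are positive on $\operatorname{int}B$. Write $A=A_1a^1+A_2a^2$.

- If $A_1A_2\ge0$, one neuron of norm $\|A\|$ represents $A$. Put $\theta_i=A_i/\|A\|$.
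- Otherwise, two neurons of total norm $|A_1|+|A_2|$ represent $A$. Put $\theta_i=\operatorname{sign}A_i$.

Let $\Phi(F)=(\theta_1F(u)+\theta_2F(-u))/\sqrt2$. In both cases $\Phi(A)$ is the norm of the stated representation, so $\|\nu^1\|\le\Phi(A)=\int\Phi(a_+)\,d\nu^1$. For $a\in S^d$,
$$|\Phi(a_+)|=\big|\theta_1\langle a,a^1\rangle_++\theta_2\langle a,a^2\rangle_+\big|\le\big(\langle a,a^1\rangle_+^2+\langle a,a^2\rangle_+^2\big)^{1/2}\le1 .$$
Equality must hold $|\nu^1|$-almost everywhere. It forces $a$ to be a nonnegative combination of $a^1$ and $a^2$, and then $[a]\notin\mathbb P^\circ$. ∎

## F CONSTRUCTION OF CLASSIFIERS IN HIGHER DIMENSIONS

Let $V$ be the optimal value of (C) in the setting of Section 6.

### F.1 GENERAL TEACHERS

We need a technical approximation bound. It combines the Radon representation of smooth functions, as used by Ongie et al. (2020), with the reduction of Wang and Sun (2005) to maxima of $d+1$ affine functions.

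**Lemma F.1.** *For $t\in[0,1]$ and $0<\zeta<\frac12$, some scalar network of norm $O(\log^{d+1}(1/\zeta))$ is within $\zeta$ of $|\varphi-t|$ on $B$. The constant does not depend on $t$.*

*Proof.* **Smooth functions.** Let $\Psi\in C_c^\infty(\mathbb R^q)$, and let $z_1,\dots,z_q$ be affine functions of norm at most $R$, where $R\ge1$. We claim that $\Psi(z_1,\dots,z_q)$ is a network of norm $O_\Psi(R)$.

By adding a dummy variable, we may assume that $q$ is odd. The Radon inversion formula (Helgason, 1999, Chapter I) then gives $\Psi(z)=\int_{S^{q-1}}\Psi_\theta(\theta^Tz)\,d\theta$. Here $\Psi_\theta(s)$ is a constant multiple of $\partial_s^{q-1}\int_{\theta^Tz=s}\Psi$. It is smooth in $(\theta,s)$ and has compact support. Insert $\Psi_\theta(s)=\int\Psi_\theta''(\tau)(s-\tau)_+\,d\tau$. The affine functions $\theta^Tz-\tau$ that occur have norm $O_\Psi(R)$, which proves the claim.

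**Reduction to short maxima.** Split the teacher by the signs of its output weights, as $\varphi=\varphi_1-\varphi_2$. Then
$$|\varphi-t|=2\max(\varphi_1,\varphi_2+t)-\varphi_1-\varphi_2-t.$$
The maximum on the right is a maximum of at most $2^{m+1}$ affine functions $z_i$, bounded uniformly in $t$.

Suppose that there are more than $d+1$ of them. Their gradients are affinely dependent, so there is a nonzero vector $\theta$ with $\sum\theta_i=0$ for which $\sum\theta_iz_i$ is a nonnegative constant. With $K=\{i:\theta_i<0\}$, it follows that $\min_Kz_i\le\max_{K^c}z_i$ everywhere. Therefore
$$\sum_{E\subset K}(-1)^{|E|}\max_{i\in K^c\cup E}z_i=0,$$
since at each point the sets $E$ cancel in pairs that differ by an index attaining $\min_Kz_i$. This expresses the full maximum through shorter ones.

By induction and rescaling, it suffices to approximate $\max_{i\le q}z_i$, where $q\le d+1$ and $|z_i|\le1$ on $B$.

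**Dyadic decomposition.** Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For an integer $L\ge1$, the function
$$3-\int_{-3}^3\prod_{i=1}^qH\big(2^L(s-z_i)\big)\,ds$$
is within $2^{-L}$ of $\max_iz_i$ on $B$.

Let $H_0\in C_c^\infty(\mathbb R)$ agree with $H$ on $[-4,4]$. For $j\ge1$, let $H_j(v)=H(v)-H(v/2)$, which is supported in $[-2,2]$. Then $H(2^Lv)=\sum_{j=0}^LH_j(2^jv)$ for $|v|\le4$. The integral expands into $(L+1)^q$ terms, indexed by $(j_1,\dots,j_q)$.

The term with all indices zero has norm $O(1)$, by the first step. In any other term, suppose that $j_1\ge1$ is the largest index. The substitution $s=z_1+2^{-j_1}v$ turns it into
$$2^{-j_1}\int_{-2}^2H_1(v)\prod_{i\ge2}H_{j_i}\big(2^{j_i}(z_1-z_i)+2^{j_i-j_1}v\big)\,dv .$$
The product is one of finitely many $C_c^\infty$ functions, evaluated at affine functions of norm $O(2^{j_1})$. So this term also has norm $O(1)$. Taking $L=O(\log(1/\zeta))$ completes the proof. ∎

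Let $g_l$ approximate $|\varphi-\lambda_l|$ within $\varepsilon/4$, and put $f_l=-2g_l/\varepsilon$. At a point of $\mathcal X$ of class $y$, we have $|\varphi-\lambda_l|-|\varphi-\lambda_y|\ge\varepsilon$ for $l\ne y$. Thus $f$ is feasible, and
$$V=O\Big(\frac k\varepsilon\log^{d+1}k\Big).\tag{12}$$

### F.2 CONVEX TEACHERS

Let $\varphi$ be convex, so that $\psi\le\varphi$ on $B$ for all $\psi\in\mathcal A$. If $\varphi$ is constant on an open set, its value there is its minimum $0$. Hence every point with $\varphi>0$ lies in the closure of some $P_\psi$.

Put $\sigma=k\varepsilon=o(1)$. For $l<k$, let $\mathcal A_l$ consist of those $\psi$ for which $\psi(\overline{P_\psi})$ meets $[t_l,t_l+\sigma]$. Define $f_k=-k$ and
$$f_l=-l-\frac2\varepsilon\sum_{\psi\in\mathcal A_l}\big(\psi-t_l+\varepsilon/2\big)_+\qquad(l<k).$$

Let $x\in\mathcal X$ have class $y$. For $l\ge y$, all terms of the sum vanish, and $f_l(x)=-l$. For $l<y$, we claim that
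$$\max_{\psi\in\mathcal A_l}\psi(x)\ge\min\{\varphi(x),\,t_l+\sigma\}.$$
If $\varphi(x)\le t_l+\sigma$, take $\psi$ with $x\in\overline{P_\psi}$. Otherwise, join a zero $x_0$ of $\varphi$ to $x$ by a segment. Let $x_1$ be a point of the segment with $\varphi(x_1)=t_l+\sigma$, and take $\psi$ with $x_1\in\overline{P_\psi}$. Then $\psi(x_0)\le0<\psi(x_1)$, so $\psi(x)\ge\psi(x_1)$. This proves the claim.

We have $\varphi(x)-t_l+\varepsilon/2\ge(y-l-1)h+\varepsilon\ge(y-l)\varepsilon$, and also $\sigma\ge(y-l)\varepsilon$. Hence
$$f_y(x)-f_l(x)\ge-(y-l)+2(y-l)\ge1,$$
and $f$ is feasible. The constant terms cost at most $k^{3/2}=o(k/\varepsilon)$. The norms of the other neurons form a Riemann sum, which gives
$$V\le\frac{2k}\varepsilon\Big(\sum_\psi\pi_\psi(\mathbb P)+o(1)\Big).\tag{13}$$

## G PROOF OF THEOREM 6.1

For large $k$, a point of $\mathcal X$ has the same class as any training input within distance $\varepsilon/k^2$. By (12), $F_\nu$ therefore has margin
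$$\gamma=1-\sqrt2\,\|\nu\|\,\varepsilon/k^2=1-o(1)$$
on all of $\mathcal X$.

Fix $\psi\in\mathcal A$, and write $\nabla\psi=gu$ with $g>0$ and $\|u\|=1$. Consider a segment in $P_\psi$ of a line $z+su$, where $z\perp u$. Label its points where $\psi=t_l\pm\varepsilon/2$ by their classes. These points lie in $\mathcal X$. The switches have length $\varepsilon/g$ and spacing $h/g$. Their positions in the variable $s$, and the function $p(s)$, do not depend on $z$.

**Width.** A fixed segment contains $\Omega(k)$ switches. Lemma 5.3, applied to $\nu/\gamma$, gives
$$N(\nu)+1=\Omega\Big(\min\Big\{k,\ \frac{k^3}{\varepsilon^2\|\nu\|^2}\Big\}\Big).$$
The width bounds for general and convex teachers follow from (12) and (13).

**Mass near the level sets.** Let $\Sigma$ be the open set of all $s\in\{u^Tx:x\in P_\psi\}$ with $[(u,-s)]\in O$. The substitution $t=\psi(0)+gs$ shows that $\pi_\psi(O)=g^2\int_\Sigma\omega$.

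Fix $\eta\in C_c^1(\Sigma)$ with $0\le\eta\le\omega$. By a partition of unity, $\eta$ is a finite sum of nonnegative functions $\eta_i\in C_c^1(I_i)$. Here each interval $I_i$ comes with a $(d-1)$-dimensional ball $D_i\subset u^\perp$ such that the closure of $D_i+I_iu$ lies in $P_\psi$.

Apply Lemma 5.4 to $\eta_i$ on each line through $D_i$, with $\kappa=O(1/k)$. Average uniformly over $z\in D_i$, and sum over $i$. With $\alpha=w^Tu$ and $c_z=-a(z)/\alpha$, we obtain
$$\int W\,d|\nu|\ge\frac{2k}\varepsilon\Big(g^2\int\eta-o(1)\Big),\qquad W(a)=|\alpha|\sum_i\Big\|\mathbb E_{z\in D_i}\big[\eta_i(c_z)\,p(c_z)\big]\Big\|,\tag{14}$$
where $W=0$ if $\alpha=0$. The error term of the lemma is $o(k/\varepsilon)$ by (12).

Write $w=\alpha u+w^\perp$, and put $\theta=k^{-1/2}$. There are two cases.

- Suppose that $\|w^\perp\|>\theta|\alpha|>0$. The one-dimensional marginals of the uniform law on $D_i$ have bounded densities, so $c_z$ has density $O(1/\theta)$. Each vector in the definition of $W$ then has entries $O(1/(k\theta))$ and $\ell_1$-norm $O(1)$. Thus $W(a)=O(k^{-1/4})$. By (12), these neurons contribute $o(k/\varepsilon)$ to (14).
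- Suppose that $\|w^\perp\|\le\theta|\alpha|$ and $\alpha\ne0$. Put $c_0=-a_0/\alpha$. Then $|c_z-c_0|\le\theta$ and $|\alpha|\le1/\omega(c_0)$, so $W(a)\le1+O(\theta)$. Moreover, $W(a)=0$ unless $c_0$ is within $\theta$ of $\operatorname{supp}\eta$. In that case $[a]\in O$ for large $k$, by compactness of $\operatorname{supp}\eta$.

Hence $\liminf\frac\varepsilon{2k}\bar\nu(O)\ge g^2\int\eta$. Taking the supremum over $\eta$ proves part 1.

**The limit for convex teachers.** Let $\nu$ be asymptotically optimal. By (13), the measures $\frac\varepsilon{2k}\bar\nu$ are bounded, and every weak limit point $\mu$ has mass at most $\sum_\psi\pi_\psi(\mathbb P)$. Part 1 gives $\mu(\overline O)\ge\pi_\psi(O)$ for all open $O$. Shrinking $O$ to a compact set shows that $\mu\ge\pi_\psi$ for each $\psi$.

The measures $\pi_\psi$ are mutually singular. To see this, suppose that $[\psi-t]=[\psi'-t']$, with $t\in\psi(P_\psi)$ and $t'\in\psi'(P_{\psi'})$. At a point $x\in P_\psi$ of this hyperplane, $t=\varphi(x)\ge\psi'(x)=t'$. By symmetry, $t=t'$. The affine function $\psi-\psi'$ is then nonnegative near $x$ and vanishes at $x$, so $\psi=\psi'$.

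It follows that $\mu\ge\sum_\psi\pi_\psi$, and the bound on the mass forces equality.

For a concave teacher, replace $\varphi$ by $1-\varphi$. This reverses the order of the classes, and leaves $\mathcal X$ and the measures $\pi_\psi$ unchanged. ∎
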